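# The Cost of Committing to Prices at Launch: Reference Effects and Unequal Life Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller facing unknown reference effects launches products according to a calendar and fixes each product's price path at launch. When products share a fixed life and are sold one after another, Thompson Pricing has Bayesian regret $\tilde O(\sqrt T)$ over $T$ selling periods (Kazerouni and Van Roy 2017). We determine how far this guarantee extends to unequal and overlapping lives. For bounded linear demand with fixed memory $n\ge3$, we give a formula for the minimax regret, up to logarithmic factors, for every calendar with at most $\sqrt T$ products on sale at once. The upper bound comes from a modification of Thompson Pricing and holds for any bounded demand class of finite eluder dimension and covering number. When many short-lived products precede one long-lived product, the minimax regret can be of order $T^{2/3}$, although order $\sqrt T$ is attainable without reference effects. On the same calendar, the original algorithm has linear regret under a correctly specified two-point prior.

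## 1. Introduction

Suppose that a firm has sold many products for a few weeks each and must now announce prices for a product that will sell for years. Consumers respond to past as well as current prices, in the same way for every product. One might expect the firm to be well prepared. However, a recurring promotion may have a setup cost that only a long season can repay. A firm that priced its short seasons well will rarely have tried that promotion, and will know little about its value.

Kazerouni and Van Roy (2017), henceforth KVR, introduced Thompson Pricing (TP). At each launch, TP draws a demand model from the posterior and commits to the price path that is optimal for the draw. Their regret bounds concern consecutive seasons of equal length. In their Section 5.3, they extend TP to variable and overlapping life cycles. Their conclusion counts this setting among those analyzed, but none of their theorems covers it.

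We show that the $\sqrt T$ guarantee does not extend to this setting, for TP or for any other strategy that commits at launch, and we identify the rate that replaces it. The rate is an index $\Gamma$ of the calendar, which compares the longest commitments made by each date with the longest sales records available at that date. A variant of TP attains $\Gamma$, up to logarithmic and dimension factors, by using selected products as pilots. A matching lower bound holds in KVR's linear model with memory at least three, provided that at most $\sqrt T$ products are on sale at once. For calendars without overlap, we also find the worst-case Bayesian regret of TP itself, which is governed by the longest life.

Later work on learning with reference effects includes den Boer and Keskin (2022) and Agrawal and Tang (2024). These papers, like work on bandits with memory (Clerici et al. 2024, Liu and Jia 2026), follow a single trajectory that the learner can adjust. Reinforcement learning with unequal episodes has been studied when lengths are random (Mandal et al. 2023) or chosen by the learner (Osband and Van Roy 2016, Ouyang et al. 2017). In batched bandits, a commitment costs its length divided by the square root of the number of earlier observations (Perchet et al. 2016, Gao et al. 2019). With reference effects, it also matters how those observations are divided among products.

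The closest lower bound that we know of is due to Xu, Zhang and Murphy (2024). They study two bandit tasks, with a fixed policy in the second, and obtain a two-thirds exponent when the reward or the policy class changes between tasks. Our lower bound uses the same tension between present regret and later decisions. Here the tension arises from season length alone, with one linear demand function and one objective. The characterization also covers arbitrary lives, launch dates and numbers of products, subject to the overlap condition.

Our upper bound builds on the eluder analysis of Russo and Van Roy (2014) and Osband and Van Roy (2014). Approximating long paths by cycles is familiar from Clerici et al. (2024). Related comparisons between posterior samples drawn at different times appear in the analysis of batched Thompson sampling by Nava et al. (2022).

Section 2 formulates the problem and defines $\Gamma$. Section 3 presents the algorithm and its regret bound. Section 4 states the lower bounds, and Section 5 treats Gaussian priors and revisable prices. Section 6 contains the proofs, and Section 7 concludes.

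## 2. Problem Formulation

### 2.1. Demand

Prices lie in $[0,1]$. Under a price path $\mathbf p=(p_1,\dots,p_H)$, the *input* at age $h$ is
$$x_h=(p_{\max(1,h-n)},\dots,p_h),$$
where $n$ is the memory. Demand is $f_\theta(x_h)$ for an unknown $\theta\in\Theta$. Unless stated otherwise, the functions in $\mathcal F=\{f_\theta:\theta\in\Theta\}$ take values in $[0,1]$. Write
$$V_\theta(\mathbf p)=\sum_{h=1}^H p_hf_\theta(x_h),\qquad V^*_\theta(H)=\max_{\mathbf p\in[0,1]^H}V_\theta(\mathbf p).$$
We assume that maximizers exist and fix a measurable rule for choosing them.

The seller observes $f_\theta(x_h)$ plus independent $N(0,\sigma^2)$ noise. This is the transformed observation used in KVR's posterior updates and proofs. We hold their covariates constant, so products differ only in their dates.

### 2.2. Calendars

Product $k\in\{1,\dots,K\}$ is on sale in periods $t_k,\dots,t_k+H_k-1$, where $t_1\le\dots\le t_K$ and $H_k\ge\max(n,1)$. The calendar is deterministic. Let $T=\sum_kH_k$ and $H_{\max}=\max_kH_k$, and let $C$ be the largest number of products on sale at once.

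A *committed strategy* $S$ chooses the whole path $\mathbf p_k$ using a random seed and the observations made before $t_k$. These include observations of unfinished products. The strategy may know the entire calendar. Its regret is
$$R_\theta(S)=\mathbb E_\theta\sum_{k=1}^K\big(V^*_\theta(H_k)-V_\theta(\mathbf p_k)\big).$$
The Bayesian regret $R_\pi(S)$ is the average of $R_\theta(S)$ under a prior $\pi$. TP is the committed strategy that uses the optimal path of one posterior sample for each product.

### 2.3. The Calendar Index

Before period $t$, product $k$ supplies
$$A_k(t)=\big(\min\{t-t_k,H_k\}-n\big)_+$$
observations with a full price history. For a positive integer $s$, define:

- $I_t(s)$, the sum of the $s$ largest values of $A_k(t)$;
- $J_t(s)$, the sum of the $s$ largest lives $H_k$ among products with $t_k\le t$.

If there are fewer than $s$ terms, we sum all of them. Set
$$G(s)=\max_t\frac{J_t(s)}{\sqrt{1+I_t(s)}},\qquad \Gamma=\min_{s\ge\max(\sqrt T,\,C)}\big\{s+G(s)\big\}.$$
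Since $G$ is constant for $s\ge K$, the minimum is attained at some $s\le T$.

To interpret $\Gamma$, think of a seller who pays $s$ setup costs. This buys at most $I_t(s)$ observations of a promotion by period $t$. The remaining estimation error is then paid in every period of the longest commitments.

## 3. Piloted Thompson Pricing

### 3.1. The Algorithm

Let $N(\mathcal F,\epsilon)$ be the covering number of $\mathcal F$ in the supremum norm, and put
$$B=32\sigma^2\log\big(T\,N(\mathcal F,1/T)\big)+64+8\sqrt{8\sigma^2\log(4T^3)}.$$
The *width* of an input $x$, given a multiset $Z$ of inputs, is
$$w(x\mid Z)=\sup\Big\{f(x)-f'(x):\ f,f'\in\mathcal F,\ \sum_{z\in Z}(f(z)-f'(z))^2\le B\Big\}.$$
It lies in $[0,1]$ and cannot increase as $Z$ grows. Let $Z_t$ be the multiset of inputs observed before period $t$.

The algorithm has an integer budget $s$. The *cycle* $c^\theta$ is the periodic extension of the optimal path of length $s$ under $\theta$. To follow a *shifted cycle* is to draw $U$ uniformly from $\{1,\dots,s\}$ and post $c^\theta_{U+h}$ at age $h$.

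Product $k$ belongs to *class* $j\ge0$ if $2^j\le H_k-n<2^{j+1}$. Its *rank* is its position in launch order within its class. Products of rank at most $2s$ are *pilots*. All others, including those with $H_k=n$, are *regular*.

**Algorithm $\mathrm{PTP}_s$.** At the launch of product $k$, construct its path as follows. All samples are drawn independently from the posterior at $t_k$.

1. *Pilot of rank $i$.* Divide the life into consecutive blocks. A block that begins after $a$ elapsed periods has length $n+1+\lfloor ai/s\rfloor$, truncated at the end of the life. In each block, follow the shifted cycle of a fresh sample.
2. *Regular product.* Draw $\hat\theta$ and compute its optimal path of length $H_k$, with inputs $x_h$. Let $\tau_k$ be the first age at which $\sum_{h\le\tau_k}w(x_h\mid Z_{t_k})\ge1$, or $H_k$ if there is none. Follow the optimal path through age $\tau_k$ and the shifted cycle of $\hat\theta$ afterwards.

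Pilots learn about prices that are good in the long run, even if their own lives are short. Regular products optimize for their own lives, with a cap on their exposure to untested inputs.

### 3.2. Regret Bound

An input $x$ is $\epsilon$-independent of a sequence if some $f,f'\in\mathcal F$ satisfy $f(x)-f'(x)>\epsilon$ while their squared differences along the sequence sum to at most $\epsilon^2$. The eluder dimension at scale $1/T$ is the greatest length of a sequence in which, for some $\epsilon\ge1/T$, each element is $\epsilon$-independent of its predecessors. Let $d\ge1$ be an upper bound on it. We assume that $d$ and $B$ are finite.

**Theorem 1.** *There is an absolute constant $c$ such that, for every prior, every calendar, and every integer $s$ with $\max(\sqrt T,C)\le s\le T$,*
$$R_\pi(\mathrm{PTP}_s)\le c\,(n+1)^2\,dB\,\log^3(3T)\,\big(s+G(s)\big).$$
*If $n=0$ and $s=T$, the last factor can be replaced by $G(T)$.*

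The algorithm needs no advance knowledge of the calendar beyond $T$ and the choice of $s$. It uses exact sampling, planning and width computations, and we make no claim about their running time.

## 4. The Linear Demand Model

In KVR's linear model, demand at age $h$ is
$$\alpha+\beta p_h+\phi_{\min(h-1,n)}^\top(p_{\max(1,h-n)},\dots,p_{h-1}),$$
where $\phi_i\in\mathbb R^i$ and the last term is absent at $h=1$. Take $\sigma=1$, and let $\Theta$ consist of all parameters for which demand always lies in $[0,1]$. This set is compact, so both of KVR's boundedness assumptions hold. Define
$$R^*=\inf_{S\text{ committed}}\ \sup_{\theta\in\Theta}R_\theta(S).$$
In statements of rates, $n$ is fixed and a tilde hides powers of $\log T$.

**Theorem 2.** *There are absolute constants $c,c'>0$ such that, in the linear model with $n\ge3$, every calendar satisfies*
$$\frac cn\,\Gamma\ \le\ R^*+C\ \le\ c'n^6(\log T)^5\,\Gamma .$$
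*If $C\le\sqrt T$, then $R^*=\tilde\Theta(\Gamma)$.*

The regret of TP depends on the calendar in a different way.

**Theorem 3.** *For every class as in Section 3, every prior and every calendar,*
$$R_\pi(\mathrm{TP})\le4+2\sqrt{dBT}+dCH_{\max}.$$
*In the linear model with $n\ge3$, every calendar with $H_{\max}\ge4(n+9)$ admits a two-point prior for which*
$$R_\pi(\mathrm{TP})\ge\frac{H_{\max}}{320\,n(n+9)}.$$
*In that model, if $C=1$, then $\sup_\pi R_\pi(\mathrm{TP})=\tilde\Theta(\sqrt T+H_{\max})$.*

A simple family of calendars realizes every minimax exponent between $1/2$ and $2/3$.

**Corollary 1.** *In the linear model with $n\ge3$, sell $m$ products of life $L$ and then one of life $mL$, without overlap. If $n<L\le\sqrt T$, then*
$$R^*=\tilde\Theta\big(T^{2/3}L^{-1/3}\big).$$
*If $L=n+1$, any committed strategy with worst-case regret $\tilde O(\sqrt T)$ on the first $m$ products has total worst-case regret $\tilde\Omega(T^{3/4})$.*

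For $L=n+1$, the worst-case rates on this calendar are as follows, up to logarithmic factors.

| Setting | Regret |
|---|---|
| Memoryless demand, best committed strategy | $T^{1/2}$ |
| Memory $n\ge3$, prices revisable after launch | $T^{1/2}$ |
| Memory $n\ge3$, best committed strategy | $T^{2/3}$ |
| Memory $n\ge3$, TP under its worst prior | $T$ |

On this calendar, reference effects and commitment raise the optimal exponent only when both are present.

## 5. Extensions

### 5.1. Gaussian Priors

KVR implement TP with a Gaussian prior, and their simulations use independent coordinates. Such a prior also leads to nearly linear regret on some calendars. Consider consecutive lives $H_k=(n+1)2^{k-1}$, for which $\Gamma=\Theta(\sqrt T)$.

**Proposition 1.** *Take the linear model with $n\ge1$, no bound on demand, and a fixed prior $\pi=N(\mu,\Sigma)$ with $\Sigma$ diagonal and positive definite. On this doubling calendar, for all $K\ge2$, TP with exact planning satisfies*
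$$R_\pi(\mathrm{TP})\ge T/(\log_2T)^{c},$$
*where $c$ depends only on $n,\mu,\Sigma$. Some committed strategy has Bayesian regret $\tilde O(\sqrt T)$.*

The cause here is that TP draws only $O(\log T)$ samples in total. The blocks in PTP address this second weakness.

### 5.2. Revisable Prices

**Proposition 2.** *Suppose that $C=1$ and that prices may be revised after launch. For every class as in Section 3 and every prior, some strategy has Bayesian regret at most*
$$4+2\sqrt{dBT}+(d+2n)\lceil\sqrt T\rceil.$$

## 6. Analysis

We prove the upper bound first and then construct the hard instances. In Sections 6.1–6.3, the constants in $O(\cdot)$ are absolute, and we write
$$\kappa=2(n+1)^2dB,\qquad\Lambda=\log(3T).$$

### 6.1. Widths and Cycles

We use the least-squares confidence bound of Osband and Van Roy (2014, Proposition 5), restated as Proposition 1 in KVR, with both of its parameters set to $1/T$. For up to $T$ adaptively chosen inputs, it says that with probability at least $1-2/T$, the squared differences between $f_\theta$ and the least-squares fit sum to at most $B/4$ over the observed inputs.

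A posterior sample $\hat\theta$ drawn at $t$ has the same conditional law as $\theta$. Hence, with probability at least $1-4/T$,
$$|f_{\hat\theta}(x)-f_\theta(x)|\le w(x\mid Z_t)\quad\text{for all }x.\tag{1}$$

The next lemma is the usual eluder counting argument, with an allowance for missing observations.

**Lemma 1.** *Let $x_1,\dots,x_M$ be inputs and $q$ a positive integer. Suppose that each multiset $Y_i$ omits fewer than $q$ of $x_1,\dots,x_{i-1}$, counted with multiplicity. For $\epsilon,\gamma\ge1/T$,*
$$\#\{i:w(x_i\mid Y_i)>\epsilon\}\le d\Big(\frac B{\epsilon^2}+q\Big),\qquad \sum_i\big(w(x_i\mid Y_i)-\gamma\big)_+\le d\Big(\frac B\gamma+q\Big).$$

*Proof.* Take $\lfloor B/\epsilon^2\rfloor+q$ bins. Go through the inputs of width greater than $\epsilon$ in order, and put each into a bin of whose contents it is $\epsilon$-independent.

Such a bin always exists. Let $f,f'$ witness $w(x_i\mid Y_i)>\epsilon$. At least $\lfloor B/\epsilon^2\rfloor+1$ bins lie entirely in $Y_i$, so on one of them the squared differences of $f$ and $f'$ sum to at most $\epsilon^2$.

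No bin receives more than $d$ inputs, which proves the first bound. Integrating it over $\epsilon\in[\gamma,1]$ proves the second, which is trivial for $\gamma>1$. ∎

**Lemma 2.** *For every $\theta$, the limit $g_\theta=\lim_HV^*_\theta(H)/H$ exists, and $|V^*_\theta(H)-Hg_\theta|\le n$ for all $H$. The average revenue of the cycle $c^\theta$ under $\theta$ is at least $g_\theta-2n/s$.*

*Proof.* Changing the history that precedes a string of prices changes at most $n$ of its revenue terms, each by at most one. Therefore
$$|V^*_\theta(H+H')-V^*_\theta(H)-V^*_\theta(H')|\le n.$$
Apply Fekete's lemma to the subadditive sequence $V^*_\theta+n$ and the superadditive sequence $V^*_\theta-n$. For the last claim, one period of the cycle earns at least $V^*_\theta(s)-n\ge sg_\theta-2n$. ∎

### 6.2. What the Pilots Reveal

Call a period of a block *clean* if it is not among the block's first $n$ periods. The set of clean periods is determined by the calendar.

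Let $\xi=(c^\theta_{U-n},\dots,c^\theta_U)$ be the input at an independent, uniformly random position of the true parameter's cycle. Condition on all observations and draws available just before a block's sample is drawn. The input in each clean period of that block then has the same law as $\xi$.

**Lemma 3.** *Suppose that the first $i$ pilots of some class each satisfy $A_k(t)\ge a$, for an integer $a\ge1$. For $1/T\le\gamma\le1$,*
$$\mathbb E\big(w(\xi\mid Z_t)-\gamma\big)_+\le\kappa\Big(\frac1{\gamma ia}+\frac1s\Big).$$

*Proof.* Consider the clean periods among the first $n+a$ periods of these pilots. All are observed before $t$. Any $n+1$ consecutive periods of a pilot include a clean one, so their number satisfies
$$M\ge i\Big\lfloor\frac{n+a}{n+1}\Big\rfloor\ge\frac{ia}{n+1}.$$
Each block contributes at most $q=1+\lfloor(n+1)ai/s\rfloor$ of them.

List their inputs as $x_1,\dots,x_M$, block by block, in the order in which the blocks were planned. Let $Y_r$ consist of the listed inputs from blocks planned before the block of $x_r$. These inputs may not yet have been posted when that block's sample is drawn, but they are already determined. Hence $(x_r,Y_r)$ and $(\xi,Y_r)$ have the same law.

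Since $Y_r\subseteq Z_t$, Lemma 1 gives
$$M\,\mathbb E\big(w(\xi\mid Z_t)-\gamma\big)_+\le\mathbb E\sum_{r=1}^M\big(w(x_r\mid Y_r)-\gamma\big)_+\le d\Big(\frac B\gamma+q\Big).$$
Substitute the bounds on $M$ and $q$, and use $B/\gamma\ge1$. ∎

**Lemma 4.** *For every $t$,*
$$\mathbb E\,w(\xi\mid Z_t)=O\Big(\frac{\kappa\Lambda}{\sqrt{1+I_t(s)}}+\frac\kappa s\Big).$$

*Proof.* The claim is trivial if $I_t(s)=0$, so assume otherwise. For the product $k$ of class $j$ and rank $i$, put
$$a_{j,i}=\min\{(t-t_k-n)_+,2^j\},$$
and put $a_{j,i}=0$ if there is no such product. Then $A_k(t)/2\le a_{j,i}\le A_k(t)$, and $a_{j,i}$ is nonincreasing in $i$.

Let $P=\max_{j,\,i\le s}ia_{j,i}$, so that $1\le P\le T$. There are $O(\Lambda)$ classes, so
$$I_t(s)\le2\sum_j\sum_{i\le s}a_{j,i}\le2\sum_j\sum_{i\le s}\frac Pi=O(\Lambda^2P).$$
Apply Lemma 3 to a pair attaining $P$, with $\gamma=P^{-1/2}$. This gives $\mathbb E\,w(\xi\mid Z_t)\le(1+\kappa)P^{-1/2}+\kappa/s$. ∎

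### 6.3. Proof of Theorem 1

**Pilots.** Consider a pilot of rank $i$, and let $a$ be the time elapsed at the start of a block. The block has length at least $(1+ai/s)/2$, unless it is the last. From one block to the next, $1+ai/s$ therefore grows by a factor of at least $1+i/(2s)$. Since $1+ai/s\le1+2T$, the pilot has $O(s\Lambda/i)$ blocks. Summing over ranks and classes gives $O(s\Lambda^3)$ blocks in total.

By Lemma 2, the benchmark for pilot $k$ is at most $H_kg_\theta+n$. A period that is not clean falls short of $g_\theta$ by at most one. In a clean period, Lemma 2, inequality (1) and the identity $\mathbb Eg_{\hat\theta}=\mathbb Eg_\theta$ bound the expected shortfall by
$$\frac{2n}s+\mathbb E\,w(\xi\mid Z_{t_k})+\frac4T.$$
By Lemma 4, the total regret of the pilots is
$$O\Big(ns\Lambda^3+\frac{\kappa T}s+\kappa\Lambda\sum_{k\text{ pilot}}\frac{H_k}{\sqrt{1+I_{t_k}(s)}}\Big).$$

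Group the pilots by class and by $\lfloor\log_2(1+I_{t_k}(s))\rfloor$. There are $O(\Lambda^2)$ groups, each with at most $2s$ members. If $t$ is the last launch date in a group, its lives sum to at most $J_t(2s)\le2J_t(s)$. The group thus contributes at most $2\sqrt2\,G(s)$ to the sum. The pilots' regret is therefore
$$O\big(ns\Lambda^3+\kappa T/s+\kappa\Lambda^3G(s)\big).\tag{2}$$
If $n=0$ and $s=T$, every product is a pilot. Since $G(T)\ge1$, (2) proves the theorem's last assertion.

**Regular products.** Let $W_k=\sum_{h\le\tau_k}w(x_{k,h}\mid Z_{t_k})$, where $x_{k,h}$ is the input of product $k$ at age $h$. By construction,
$$\mathbf 1\{\tau_k<H_k\}\le W_k\le2.$$

Fix $\epsilon\in[T^{-1/2},1]$. List, by product and then by age, the inputs with $h\le\tau_k$ whose width at launch exceeds $\epsilon$. Each regular product contributes at most $2/\epsilon$ of them. An earlier listed input can be missing from $Z_{t_k}$ only if its product is on sale at $t_k$. Lemma 1 therefore applies with $q=\lfloor2C/\epsilon\rfloor$, and
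$$\sum_{k\text{ regular}}W_k\le\sqrt T+\int_{T^{-1/2}}^1d\Big(\frac B{\epsilon^2}+\frac{2C}\epsilon\Big)\,\mathrm d\epsilon=O(dB\Lambda s).\tag{3}$$

By posterior sampling, the expected regret of a regular product equals
$$\mathbb E\big[V^*_{\hat\theta}(H_k)-V_{\hat\theta}(\mathbf p_k)\big]+\mathbb E\big[V_{\hat\theta}(\mathbf p_k)-V_\theta(\mathbf p_k)\big].\tag{4}$$

For the first term, condition on the history and on $\hat\theta$. This fixes $\tau_k$ and leaves the shift uniform. Suppose that $r=H_k-\tau_k>0$. Under $\hat\theta$, the discarded suffix earns at most $rg_{\hat\theta}+2n$, and its replacement earns at least $r(g_{\hat\theta}-2n/s)-n$ in expectation. The first term of (4) is thus at most $3n\,\mathbb EW_k+2nH_k/s$.

By (1), the second term is at most $4H_k/T$ plus the expected total width of the posted path. If $H_k=n$, that width is at most $(n+1)W_k$. Otherwise, let $j$ be the product's class, and let $\xi_h$ be the input of its shifted cycle at age $h$. All periods after age $\tau_k+n$ have input $\xi_h$, and there are fewer than $2^{j+1}$ of them. The total width is therefore at most
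$$(n+3)W_k+\sum_{h=n+1}^{H_k}\big(w(\xi_h\mid Z_{t_k})-2^{-j}\big)_+ .$$

Class $j$ already has $2s$ pilots. Fewer than $C\le s$ of them are on sale at $t_k$, so one of rank greater than $s$ has finished. Consequently each of the first $s$ pilots has supplied at least $2^j$ observations with a full history. The pair $(\xi_h,Z_{t_k})$ has the law of $(\xi,Z_{t_k})$. Lemma 3, with $i=s$, $a=2^j$ and $\gamma=2^{-j}$, bounds the expectation of each summand by $2\kappa/s$.

The regret of the regular products is thus at most
$$(4n+3)\,\mathbb E\sum_{k\text{ regular}}W_k+\frac{(2n+2\kappa)T}s+4=O(\kappa\Lambda s),$$
by (3) and $T/s\le s$. Adding (2) completes the proof. ∎

### 6.4. A Promotion with a Setup Cost

Let $n\ge3$ and $\nu=n+9$. For $|\Delta|\le1$, define $\theta_\Delta$ by
$$10f_{\theta_\Delta}(x_h)=7-p_h+2p_{h-2}-4p_{h-3}+\Delta\,(p_{h-2}-p_{h-3})\mathbf 1\{h>n\},$$
omitting prices with nonpositive indices. The right side lies in $[1,10]$, so $\theta_\Delta\in\Theta$. Only $\phi_n$ depends on $\Delta$. A discount raises demand now, lowers it two periods later, and raises it three periods later.

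Describe a path by its discounts $u_h=1-p_h$, and set $u_h=0$ outside $\{1,\dots,H\}$. Expanding the revenue gives
$$10\big(V_{\theta_\Delta}(\mathbf 1-u)-V_{\theta_\Delta}(\mathbf 1)\big)=\Delta Q(u)-\ell(u),\tag{5}$$
where
$$Q(u)=\sum_{h=n+1}^H(1-u_h)(u_{h-3}-u_{h-2}),$$
$$\ell(u)=\sum_hb_hu_h-\sum_hu_h(1-u_h)+2\sum_{h\le H-2}u_h(1-u_{h+2})-4\sum_{h\le H-3}u_h(1-u_{h+3}).$$
Here $b_1=b_2=6$, $b_3=8$, and $b_h=4$ for $h\ge4$. Note that $|Q(u)|\le H$ and $Q(u)\le\|u\|_1$. The full-price path $u=0$ reveals nothing about $\Delta$.

**Lemma 5.** *For $H\ge n$ and $u\in[0,1]^H$:*

*(a) $\ell(u)\ge\|u\|_\infty$ and $\ell(u)\ge(1-\|u\|_\infty)\|u\|_1$.*

*(b) $\ell(u)+Q(u)/2\ge\|u\|_1/(2n)$.*

*(c) For $0\le\Delta\le1$, $\max_u\{\Delta Q(u)-\ell(u)\}\ge(\Delta H-\nu)/2$.*

*Proof.* Put
$$S_1=\sum_hu_h(1-u_{h+2}),\qquad S_2=\sum_hu_hu_{h+3},\qquad S_3=u_{H-2}+u_{H-1}+u_H.$$
Since $\sum_hu_hu_{h+2}\le\sum_hu_h^2$, we have $S_1\ge\sum_hu_h(1-u_h)$. Using $b_h\ge4$,
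$$\ell(u)\ge4S_3+4S_2-S_1+2(S_1-S_3)\ge S_1+S_2+S_3.$$

Clearly $S_1\ge(1-\|u\|_\infty)\|u\|_1$. Also $u_h(1-u_{h+2})\ge u_h-u_{h+2}$, and telescoping from a largest coordinate gives $S_1\ge\|u\|_\infty$. This proves (a).

Next, $Q(u)\ge\sum_{h=n-2}^{H-3}u_h-S_2-S_1$, so $\ell(u)+Q(u)\ge\sum_{h\ge n-2}u_h$. Averaging this with $\ell(u)\ge\|u\|_\infty\ge\frac1n\sum_{h<n-2}u_h$ proves (b).

For (c), the path $u=0$ suffices if $H\le n+3$. Otherwise set $u_h=1$ for $h=n+1,n+3,\dots$, up to at most $H-3$, and $u_h=0$ elsewhere. This path has $r\ge(H-n-3)/2$ discounts, with $\ell(u)=2$ and $Q(u)=r-1$. Hence $\Delta Q(u)-\ell(u)\ge(\Delta H-n-9)/2$. ∎

Under $\theta_0$, the alternating promotion costs the same amount however long it runs. Part (a) shows that every informative path pays a setup cost in proportion to its deepest discount. The next lemma turns this into a regret bound.

**Lemma 6.** *Fix a period $t$ and an integer $s\ge1$. Suppose that a committed strategy $S$ has expected regret at most $s/10$ under $\theta_0$ on the products launched before $t$. Then*
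$$\sup_{\theta\in\Theta}R_\theta(S)\ge\frac1{200}\Big(\frac{3J_t(s)}{\sqrt{1+I_t(s)}}-5\nu s\Big).$$

*Proof.* Set $\Delta=(1+I_t(s))^{-1/2}$. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the seed and the observations before $t$ under $\theta_0,\theta_\Delta,\theta_{-\Delta}$. Let $u^k$ be the discount path of product $k$.

For $t_k<t$, put $z_k=\mathbb E_0\|u^k\|_\infty\in[0,1]$. By (5) and Lemma 5(a), $\sum_kz_k\le s$. Hence $\sum_kA_k(t)z_k\le I_t(s)$. Since $(u_{h-3}-u_{h-2})^2\le\|u\|_\infty$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le\frac{\Delta^2}{200}\sum_kA_k(t)z_k\le\frac1{200}.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/10$.

Let $\mathcal K$ be the set of at most $s$ products counted in $J_t(s)$, and let $Y=\sum_{k\in\mathcal K}Q(u^k)$. Because the strategy is committed, $Y$ is determined by the seed and the observations before $t$. As $|Y|\le J_t(s)$, it follows that $\mathbb E_+Y-\mathbb E_-Y\le J_t(s)/5$.

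Every product has nonnegative regret. By (5), Lemma 5(c) and $\ell\ge0$,
$$10R_{\theta_\Delta}(S)\ge\frac{\Delta J_t(s)-\nu s}2-\Delta\,\mathbb E_+Y,\qquad 10R_{\theta_{-\Delta}}(S)\ge\Delta\,\mathbb E_-Y.$$
Adding these gives $R_{\theta_\Delta}(S)+R_{\theta_{-\Delta}}(S)\ge(3\Delta J_t(s)-5\nu s)/100$. ∎

We also need a standard two-point bound.

**Lemma 7.** *In the linear model, for every $n\ge0$ and every calendar, there is a two-point prior under which every strategy, committed or not, has Bayesian regret at least $\sqrt T/32$.*

*Proof.* Give equal weight to the memoryless demands $\epsilon(1-p/2)$ and $\epsilon(1-p)$, with $\epsilon=T^{-1/2}$. Their one-period regrets sum to $\epsilon[(1-p)^2/2+(p-1/2)^2]\ge\epsilon/12$. The relative entropy between the two laws of the complete history is at most $1/8$, so their total variation distance is at most $1/4$. The two expected regrets therefore sum to at least $\frac34\cdot\frac{T\epsilon}{12}=\sqrt T/16$. ∎

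### 6.5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let a committed strategy have worst-case regret $R$, and take
$$s=\max\{\lceil\sqrt T\rceil,\,C,\,\lceil10R\rceil\}.$$
By Lemma 7, $s$ is at most an absolute constant times $R+C$. Lemma 6 applies at every $t$ and gives $3G(s)\le200R+5\nu s$. Thus $\Gamma\le s+G(s)$ is at most an absolute constant times $n(R+C)$. This is the lower bound.

For the upper bound, the linear class has $O(n^2)$ parameters, and all parameters and features lie in $[-1,1]$. The covering and eluder bounds for linear classes (Russo and Van Roy 2014), together with $T\ge n$, give $d,B=O(n^2\log T)$. With the minimizing $s$, Theorem 1 gives Bayesian regret $O(n^6(\log T)^5\Gamma)$ for every prior.

It remains to pass from priors to the worst case. Committed strategies can be mixed through the seed, so their regret vectors on any finite subset of $\Theta$ form a convex set. The minimax theorem gives the same bound for the minimax regret on that subset. For a fixed calendar, Pinsker's inequality and the linearity of revenue in $\theta$ show that $R_\theta(S)$ is Lipschitz in $\theta$, uniformly in $S$. Taking increasingly fine finite nets of $\Theta$ yields the bound on $R^*$.

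Finally, $C\le\Gamma$. If $C\le\sqrt T$, then $C\le32R^*$ by Lemma 7. ∎

*Proof of Theorem 3.* Posterior sampling and (1) give
$$R_\pi(\mathrm{TP})\le4+\mathbb E\sum_{k,h}w(x_{k,h}\mid Z_{t_k}).$$
Order the inputs by product and then by age. Lemma 1, with $q=CH_{\max}$ and $\gamma=\sqrt{dB/T}$, gives the upper bound.

For the lower bound, let $\Delta=2\nu/H_{\max}\le1/2$, and let $\pi$ be uniform on $\{\theta_{-1/2},\theta_\Delta\}$. By Lemma 5(b), $u=0$ is the unique optimal path under $\theta_{-1/2}$ for every life.

Suppose that $u\ne0$ is optimal under $\theta_\Delta$ for some life. Then $\ell(u)\le\Delta Q(u)\le\Delta\|u\|_1$. The second inequality in Lemma 5(a) gives $\|u\|_\infty\ge1/2$, and the first then gives
$$\|u\|_1\ge\frac1{2\Delta}=\frac{H_{\max}}{4\nu}.$$
By Lemma 5(b), every nonzero path that TP can choose therefore has regret at least $H_{\max}/(80n\nu)$ under $\theta_{-1/2}$.

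Until TP first chooses a nonzero path, its posterior equals the prior. We may generate its draws until then from fair coins, one for each product, independent of $\theta$. By Lemma 5(c), the path $u=0$ is not optimal for life $H_{\max}$ under $\theta_\Delta$. So if the coin of a fixed longest product selects $\theta_\Delta$, then that product or an earlier one receives a nonzero path. With probability $1/4$, the coin does so and the true parameter is $\theta_{-1/2}$. This proves the lower bound.

The assertion for $C=1$ follows from the two bounds and Lemma 7. ∎

### 6.6. Proofs of the Remaining Results

*Proof of Corollary 1.* Here $T=2mL$. While the $j$th short product is on sale,
$$J_t(s)=L\min(s,j),\qquad I_t(s)\ge(L-n)\min(s,j-1),$$
so the ratio defining $G(s)$ is $O(\sqrt T)$. At the last launch, $T/2\le J_t(s)\le T$ and $I_t(s)=(L-n)\min(s,m)$. The ratio cannot increase except at a launch. Hence
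$$G(s)=\Theta\Big(\frac T{\sqrt{L\min(s,m)}}\Big).$$
The sum $s+G(s)$ is minimized, up to constants, at $s=\lceil T^{2/3}L^{-1/3}\rceil\ge\sqrt T$. Theorem 2 gives the first claim.

For the second claim, let $\rho$ bound the regret on the short products. Apply Lemma 6 at the last launch with $s=\lceil10\rho\rceil=\tilde O(\sqrt T)$, noting that $I_t(s)\le s$. ∎

The same calculation gives $G(T)=O(\sqrt T)$ when $n=0$. The other rows of the table thus follow from Theorems 1 and 3, Proposition 2 and Lemma 7.

*Proof of Proposition 1.* Constants here depend only on $n,\mu,\Sigma$. Let the rows of $X$ be the feature vectors at ages $1,\dots,n+1$ when all prices equal one. These rows are linearly independent, and $v=\Sigma X^\top\mathbf 1$ has strictly positive entries. Let $e$ be the parameter with $\alpha=1$, $\beta=-1$ and no reference effects, so that $Xe=0$.

For $M\ge1$, let $\mathcal B$ be the unit ball centered at $\mu+M(v+\lambda e)$. Fix $\lambda$ so large that, for all $M\ge1$ and all $\theta\in\mathcal B$, the constant price $1/2$ earns at least one more per period than the constant price one. This is possible because revenue under $e$ is $p(1-p)$. The ball has prior probability at least $\exp(-c_1M^2)$.

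Consider an auxiliary run that always posts price one but still draws a posterior sample at each launch. At launch $k\ge2$, write the vector of average observations for the rows of $X$ as $X\theta+\eta_k$. The posterior covariance is at most $\Sigma$, and the posterior mean is
$$\mu+\Sigma X^\top(X\Sigma X^\top+D_k)^{-1}\big(X(\theta-\mu)+\eta_k\big),$$
where $D_k\to0$ is the diagonal matrix of reciprocal observation counts.

By the strong law of large numbers, $\sup_k\|\eta_k\|\le c_2$ with probability at least $1/2$, independently of $\theta$. On this event, for $\theta\in\mathcal B$, the posterior mean is $Mv_k+O(1)$, where $v_k$ is deterministic and tends to $v$. Hence there is a constant $k_0$ such that, for all sufficiently large $M$:

- each sample with $k>k_0$ has a nonpositive coordinate with probability at most $\exp(-c_3M^2)$;
- each sample with $k\le k_0$ has all coordinates positive with probability at least $\exp(-c_4M^2)$, since its covariance is fixed and nondegenerate and its mean is $O(M)$.

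The samples are independent given $\theta$ and the noise. Take $M=c_5\sqrt{\log K}$ with $c_5$ large. With probability at least $K^{-c}$, we then have $\theta\in\mathcal B$ and all $K$ samples have positive coordinates. For such samples, price one throughout is uniquely optimal. TP therefore coincides with the auxiliary run and loses at least $T$. Since $K\le\log_2T$, the lower bound follows.

For the upper bound, while product $k\ge2$ is on sale we have $J_t(s)\le2H_k$ and $I_t(s)\ge H_{k-1}-n$. Thus $G(s)=O(\sqrt T)$. Run PTP with $s=\lceil\sqrt T\rceil$ and the prior conditioned on a ball of radius $c_6\sqrt{\log T}$. For large $c_6$, parameters outside the ball contribute $O(1)$ to the Bayesian regret. Inside it, demand lies in $[-1/2,1/2]$ after division by a factor $O(\sqrt{\log T})$. The proof of Theorem 1 applies unchanged to this range, because it uses only that demands and revenues lie in an interval of length one. ∎

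*Proof of Proposition 2.* Cut the lives into pieces of length at most $\lceil\sqrt T\rceil$, using at most $\sqrt T$ cuts. At the start of each piece, draw a posterior sample and post its optimal path for a new product of that length. As in Lemma 2, each cut changes the benchmark by at most $n$ and the sampled revenue by at most $n$. Now repeat the upper-bound argument of Theorem 3 on the inputs actually observed, with $q=\lceil\sqrt T\rceil$. ∎

## 7. Concluding Remarks

Under reference effects, an experiment can carry a setup cost for each product in which it is run. Many short sales records are then a poor substitute for a few long ones. For linear demand with fixed memory at least three and overlap at most $\sqrt T$, the index $\Gamma$ gives the resulting minimax regret up to logarithmic factors.

For larger overlap, Theorem 2 determines the regret only up to an additive term $C$. The constraint $s\ge C$ in the definition of $\Gamma$ cannot simply be dropped. If all products have life $n+1$ and launch together, then $s+G(s)\le(n+2)s$ for every $s$, yet the two demands in Lemma 7 with $\epsilon=1$ force regret $\Omega(T)$. The exact rate under heavy overlap remains open, as do the linear models with memory one or two and the sharp dependence on $n$.
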